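# Independent Policy Gradient for Markov Potential Games: The Cooperative Rate, Additive Dependence on the Potential, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the independent policy gradient algorithm of Ding, Wei, Zhang and Jovanović for Markov potential games (MPGs) with $N$ players, $A$ actions per player and discount factor $\gamma$. For the unmodified algorithm, we show that

$$O\!\left(\frac{NA\,\big(\tilde\kappa_\rho+(1-\gamma)C_\Phi\big)}{(1-\gamma)^4\,\epsilon^2}\right)$$

iterations give Nash regret $\epsilon$ in every MPG. Here $\tilde\kappa_\rho$ is the minimax distribution mismatch coefficient, and $C_\Phi\le N/(1-\gamma)$ is the range of the potential. Earlier bounds for this algorithm multiply these two quantities, whereas ours adds them. In particular, it settles a question left open by Ding et al. We also show that when the first summand dominates, the regret bound is optimal among constant stepsizes, simultaneously in the number of iterations, $\tilde\kappa_\rho$, $N$, $A$ and $1-\gamma$.

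## 1. Introduction

Markov potential games are a standard model of multi-agent reinforcement learning in which independent learners provably approach a Nash equilibrium (Leonardos et al., 2022; Zhang et al., 2021). They include Markov cooperative games, in which all players share one reward. For large state spaces, Ding et al. (2022) proposed that all players simultaneously run projected ascent on their averaged action-value functions.

Their main theorem gives two bounds on the Nash regret after $T$ iterations. One scales with $\sqrt{\tilde\kappa_\rho}$ but decays as $T^{-1/4}$. The other decays as $T^{-1/2}$ but scales with the square of a larger mismatch coefficient. They obtained $\sqrt{\tilde\kappa_\rho/T}$ for cooperative games and left the general case open (their Remark 2). Alatur et al. (2024) later obtained this rate for potentials given as discounted sums of a stage function $\phi$. Their iteration complexity has an extra factor $\|\phi\|_\infty^2$, which can be of order $N^2$. We therefore ask:

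> *Is a general Markov potential game harder for independent policy gradient than a cooperative one, and what is the true worst-case rate?*

Our contributions are as follows.

- **Upper bound.** The iteration complexity in any MPG is at most the cooperative one plus a term that involves no mismatch coefficient (Theorem 1). The stepsize depends only on $N$, $A$ and $\gamma$. This improves both bounds of Ding et al., and it improves the bound of Alatur et al. for the same algorithm by a factor of up to $N^2$.
- **Lower bound.** For every constant stepsize, the cooperative term of our bound is attained up to an absolute constant (Theorem 2).
- **Stepsize threshold.** Any stepsize that exceeds ours by a large enough absolute factor can have non-vanishing Nash regret (Theorem 3). Hence tuning the stepsize cannot improve the rate.

The closest earlier work falls into three groups.

**Learning in MPGs.** Leonardos et al. (2022) and Zhang et al. (2021) proved $O(1/\epsilon^2)$ iteration bounds that grow with the number of states. For natural policy gradient, Alatur et al. (2024) obtained a $\sqrt N$ dependence at the price of a trajectory-dependent constant, and Sun et al. (2023) obtained an asymptotic $O(1/\epsilon)$ bound under a gap condition. Song et al. (2022) use $O(1/\epsilon)$ rounds of coordinated, one-at-a-time best responses in episodic games. The bandit bounds of Etesami (2026) have no mismatch coefficient, but they contain an additional term that measures how strongly actions affect transitions. Our results concern the simultaneous Euclidean update with exact evaluation.

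**Structure of MPGs.** We use the decomposition of a player's value into the potential and a term that the player cannot affect (Leonardos et al., 2022). Guo and Zhang (2023) showed that, under a rank condition on the controls, a linear-quadratic game is an MPG only if all costs coincide. Lemma 4 below is in the same spirit.

**Lower bounds for gradient methods.** Slow escape from nearly stationary points underlies the lower bounds of Du et al. (2017) and Li et al. (2021). We borrow this device to build timers, which we combine to realize prescribed trajectories exactly.

## 2. Preliminaries

A Markov game has a finite or countable state space $\mathcal S$ of size $S$, and $N\ge2$ players with $A\ge 2$ actions each. It has a transition kernel $\mathbb P$, rewards $r_i(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. We write $H:=1/(1-\gamma)$.

Policies $\pi=(\pi_i)_{i=1}^N$ are stationary product policies, and $\pi(s)$ is the profile of mixed actions at $s$. The policy $\pi[s\to x]$ plays the profile $x$ at $s$ and agrees with $\pi$ elsewhere. Functions of joint actions are extended to mixed profiles by expectation. We abbreviate $\mathbb P(s,a)V:=\sum_{s'}\mathbb P(s'|s,a)V(s')$.

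Let $\mathbb P^\pi$ be the state transition matrix under $\pi$, and let $G^\pi:=(I-\gamma \mathbb P^\pi)^{-1}$. The visitation distribution is $d^\pi_\rho(s):=H^{-1}\sum_{s_0}\rho(s_0)G^\pi(s_0,s)$. For a bounded reward function $f$, the value and the advantage are

$$V_f^\pi(s_0):=\sum_sG^\pi(s_0,s)f(s,\pi(s)),\qquad D_f^\pi(s,a):=f(s,a)+\gamma\,\mathbb P(s,a)V_f^\pi-V_f^\pi(s).$$

Note that $D_f^\pi(s,\pi(s))=0$. Player $i$ has value $V_i^\pi:=V^\pi_{r_i}\in[0,H]$ and averaged action value

$$\bar Q_i^\pi(s,a_i):=V_i^\pi(s)+D^\pi_{r_i}(s,a_i,\pi_{-i}(s)).$$

An argument $\rho$ in place of a state denotes the average over $\rho$.

The game is an **MPG** if there is a function $\Phi^\pi(s)$ such that, for all $i,s,\pi_i,\pi_i',\pi_{-i}$,

$$V_i^{\pi_i',\pi_{-i}}(s)-V_i^{\pi_i,\pi_{-i}}(s)=\Phi^{\pi_i',\pi_{-i}}(s)-\Phi^{\pi_i,\pi_{-i}}(s).$$

This is the definition used by Ding et al. Put

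$$C_\Phi:=\sup_{s,\pi,\pi'}|\Phi^\pi(s)-\Phi^{\pi'}(s)|,\qquad B:=\min(H,C_\Phi).$$

A unilateral deviation changes $\Phi^\pi(s)$ by at most $B$, so $C_\Phi\le NH$. In a cooperative game, $C_\Phi\le H$. We exclude the trivial case $C_\Phi=0$.

**Lemma 1 (Performance difference; Kakade and Langford, 2002).** *For bounded $f$ and any policies $\pi,\pi'$,*

$$V_f^{\pi'}(s_0)-V_f^\pi(s_0)=\sum_sG^{\pi'}(s_0,s)\,D_f^\pi(s,\pi'(s)).$$

**Definition 1 (Mismatch coefficients; Ding et al., 2022).** Let

$$\kappa_\rho:=\sup_\pi\|d^\pi_\rho/\rho\|_\infty,\qquad \tilde\kappa_\rho:=\inf_{\nu\in\Delta(\mathcal S)}\sup_\pi\|d_\rho^\pi/\nu\|_\infty .$$

These satisfy $1\le\tilde\kappa_\rho\le\min(\kappa_\rho,S)$. With $\bar d(s):=\sup_\pi d_\rho^\pi(s)$, we have, as in Xie et al. (2023),

$$\tilde\kappa_\rho=\sum_s\bar d(s).\tag{1}$$

For "$\ge$", sum the inequality $\bar d(s)\le\nu(s)\sup_\pi\|d^\pi_\rho/\nu\|_\infty$ over $s$. For "$\le$", take $\nu\propto\bar d$.

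**Other notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathcal P$ is the Euclidean projection onto the simplex. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 3. Independent Learning Setting

In each iteration, each player observes only its own averaged action values, and all players update at once.

> **Algorithm 1 (Independent policy gradient ascent; Ding et al., 2022).** Start from the uniform policy $\pi^{(1)}$. For $t=1,2,\dots$, every player $i$ sets, at every state $s$,
> $$\pi_i^{(t+1)}(\cdot|s)=\mathcal P\Big(\pi_i^{(t)}(\cdot|s)+\eta\,\bar Q_i^{\pi^{(t)}}(s,\cdot)\Big).$$

Performance is measured by

$$\mathrm{gap}_i^{(t)}:=\sup_{\pi_i'}V_i^{\pi_i',\pi_{-i}^{(t)}}(\rho)-V_i^{\pi^{(t)}}(\rho),\qquad \text{Nash-Regret}(T):=\frac1T\sum_{t=1}^T\max_i\mathrm{gap}_i^{(t)}.$$

If the Nash regret is at most $\epsilon$, then some iterate is an $\epsilon$-Nash equilibrium from $\rho$.

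## 4. Independent Policy Gradient Methods

### 4.1 The cooperative rate for Markov potential games

Our main result is proved in Appendix A.

**Theorem 1 (Nash-Regret bound for Markov potential games).** *In any MPG and for any $\rho$, Algorithm 1 with $0<\eta\le1/(4NAB)$ satisfies*

$$\sum_{t=1}^\infty\sum_{i=1}^N\big(\mathrm{gap}_i^{(t)}\big)^2\le\frac{8\,(\tilde\kappa_\rho B+C_\Phi)}{\eta\,(1-\gamma)^2}.\tag{2}$$

*In particular, $\eta=(1-\gamma)/(4NA)$ gives, for all $T\geq 1$,*

$$\text{Nash-Regret}(T)\le\sqrt{\frac{32NA\,(\tilde\kappa_\rho B+C_\Phi)}{(1-\gamma)^3\,T}}\le\frac{\sqrt{32NA\,(\tilde\kappa_\rho+N)}}{(1-\gamma)^2\sqrt T}.$$

The table lists the number of iterations of Algorithm 1 that suffice for Nash regret $\epsilon$, up to absolute constants.

| Result | Games | Iterations |
|---|---|---|
| Ding et al., Theorem 1, first bound | MPGs | $\tilde\kappa_\rho^2\,C_\Phi N^2A^2H^9/\epsilon^4$ |
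| Ding et al., Theorem 1, second bound | MPGs | $\min(\kappa_\rho,S)^4\,C_\Phi NAH^6/\epsilon^2$ |
| Ding et al., Theorem 2 | cooperative | $\tilde\kappa_\rho NAH^4/\epsilon^2$ |
| Alatur et al. | stage function $\phi$ | $\Vert\phi\Vert_\infty^2\,\tilde\kappa_\rho NAH^4/\epsilon^2$ |
| **Theorem 1** | MPGs | $(\tilde\kappa_\rho B+C_\Phi)NAH^3/\epsilon^2$ |

Since $\tilde\kappa_\rho B+C_\Phi\le2\tilde\kappa_\rho C_\Phi$, Theorem 1 gives the $\sqrt{\tilde\kappa_\rho/T}$ rate sought by Ding et al. Relative to their second bound, it replaces $\min(\kappa_\rho,S)^4$ by $\tilde\kappa_\rho$ and $H^6$ by $H^3$.

Since also $B\le H$ and $C_\Phi\le2H\|\phi\|_\infty$, it replaces the factor $\|\phi\|_\infty^2\tilde\kappa_\rho$ of Alatur et al. by $\tilde\kappa_\rho+\|\phi\|_\infty$. The gain is of order $N^2$ when $\|\phi\|_\infty\asymp N$ and $\tilde\kappa_\rho\ge N$.

Finally, (2) shows that the gap of the last iterate tends to zero whenever $\tilde\kappa_\rho<\infty$.

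**Remark 1 (Key techniques).** As in the cooperative analysis of Ding et al. and in Alatur et al., we show that each iteration makes a nonnegative gain at every state. Bounding the total gain at each state by $C_\Phi$ would give the product $\tilde\kappa_\rho C_\Phi$. To obtain a sum, we distinguish two kinds of states.

- If policies can alter the chance of reaching a state, then the potential property forces some single player's value to account for all gains made there. The total gain at that state is then at most $H$, however large $C_\Phi$ is.
- If they cannot, then a deviator reaches the state no more easily than the current policy does. All such states together cost $C_\Phi$, with no mismatch factor.

**Remark 2 (Other updates).** This accounting applies to any update with nonnegative statewise gains. For example, let $\alpha$ be a player's largest advantage at a state. Let the player mix its policy there with a greedy action, with weight $\eta\alpha$ on the latter, in the style of Kakade and Langford (2002). Then (2) holds with $\eta=(1-\gamma)/(16N)$, which removes the factor $A$. The proof is at the end of Appendix A.

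### 4.2 Matching lower bounds

The next two theorems are proved in Appendix B. Both use the uniform initialization of Algorithm 1.

**Theorem 2 (Nash-Regret lower bound).** *Fix $N,A\ge2$, $\gamma\in[1/2,1)$, $\eta>0$ and an integer $1\le k\le A^{\lfloor H\rfloor}$. For every sufficiently large $T$, there is a finite Markov cooperative game with $\tilde\kappa_\rho\le13k$ in which Algorithm 1 has*

$$\text{Nash-Regret}(T)\gtrsim\sqrt{\frac{k}{\eta\,(1-\gamma)^3\,T}}.$$

**Theorem 3 (Larger stepsizes fail).** *Fix $N,A\ge2$, $\gamma\in[1/2,1)$ and $\eta\ge50(1-\gamma)/(NA)$. There is a three-state Markov cooperative game in which Algorithm 1 has $\liminf_{T\to\infty}\text{Nash-Regret}(T)>0$.*

Let $\mathcal W_T(\eta,K)$ be the supremum of the Nash regret over MPGs with $\tilde\kappa_\rho\le K$ and $C_\Phi\le KH$. The second condition is automatic when $K\ge N$. Theorems 1–3, with $k=\lfloor K/13\rfloor$, give the following.

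**Corollary 1 (Sharp rate).** *For $\gamma\ge1/2$ and $13\le K\le A^{\lfloor H\rfloor}$,*

$$\inf_{\eta>0}\ \liminf_{T\to\infty}\ \sqrt T\,\mathcal W_T(\eta,K)\asymp\frac{\sqrt{KNA}}{(1-\gamma)^2},$$

*and the same holds with $\limsup$ in place of $\liminf$.*

Appendix B.3 shows that the summand $C_\Phi$ in (2) cannot be dropped.

## 5. Concluding Remarks

For Algorithm 1, the mismatch coefficient and the range of the potential contribute additively to the iteration complexity. Once $\tilde\kappa_\rho\ge N$, every MPG is learned at the cooperative rate, and in the range of Corollary 1 no constant stepsize does better.

We have not determined the optimal power of $1-\gamma$ in the $C_\Phi$ term, which matters only when $\tilde\kappa_\rho<N$. Our lower bounds concern the Nash regret of Algorithm 1 with a constant stepsize, and they do not restrict other algorithms.

---

# Supplementary Materials

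## A. Proofs for Section 4.1

By subtracting a function of $s$, we may assume that $\Phi^{\pi^{(1)}}=0$, so that $|\Phi^\pi|\le C_\Phi$. Let $U_i^\pi:=V_i^\pi-\Phi^\pi$. By the definition of an MPG, $U_i^\pi$ does not depend on $\pi_i$.

Let $\tau_s\ge0$ be the first time at which $s$ is visited, and define the hitting function

$$h_s^\pi(s_0):=\mathbb E^\pi[\gamma^{\tau_s}\mid s_0].$$

Its elementary properties are collected in Lemma 8 (Appendix C).

We first express the potential as a value function.

**Lemma 2 (Advantages of the potential).** *There is a bounded function $\phi(s,a)$ with $\Phi^\pi=V_\phi^\pi$ for all $\pi$. Moreover:*

1. *If $U_i^{\pi[s\to x]}=U_i^\pi$, then $D_\phi^\pi(s,x)=D_{r_i}^\pi(s,x)$. This holds in particular when $x_{-i}=\pi_{-i}(s)$.*
2. *If $x$ differs from $\pi(s)$ in at most $k$ components, then $|D_\phi^\pi(s,x)|\le kB$.*

*Proof.* Let $\psi^\pi:=(I-\gamma\mathbb P^\pi)\Phi^\pi$. For each $i$, the Bellman equation for $V_i^\pi$ gives

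$$\psi^\pi(s)=r_i(s,\pi(s))-U_i^\pi(s)+\gamma\,\mathbb P(s,\pi(s))U_i^\pi .$$

With $\pi_{-i}$ fixed, the right side depends on $\pi_i$ only through $\pi_i(\cdot|s)$, and it is affine in that vector.

Suppose that two policies agree at $s$. Passing from one to the other one player at a time then leaves $\psi^\pi(s)$ unchanged. Hence $\psi^\pi(s)$ is a function of $\pi(s)$ alone, and it is affine in each component. It therefore equals $\phi(s,\pi(s))$, where $\phi(s,a)$ is its value at the pure profile $a$. We have $|\phi|\le2C_\Phi$ and $\Phi^\pi=G^\pi\psi^\pi=V_\phi^\pi$.

It follows that $U_i=V_{r_i-\phi}$. Part 1 is now Lemma 8(b) applied to $f=r_i-\phi$. For part 2, Lemma 8(a,b) gives

$$|D_\phi^\pi(s,x)|\le|\Phi^{\pi[s\to x]}(s)-\Phi^\pi(s)|\le kB.\qquad\blacksquare$$

Define the statewise gain and the largest individual advantage by

$$g^{(t)}(s):=D_\phi^{\pi^{(t)}}\big(s,\pi^{(t+1)}(s)\big),\qquad\alpha_i^{(t)}(s):=\max_{a_i}\bar Q_i^{\pi^{(t)}}(s,a_i)-V_i^{\pi^{(t)}}(s)\ge0 .$$

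**Lemma 3 (Policy improvement at every state).** *If $\eta\le1/(4NAB)$, then Algorithm 1 satisfies $g^{(t)}(s)\ge\frac\eta8\sum_i\alpha_i^{(t)}(s)^2$ for all $s$ and $t$.*

*Proof.* Fix $s$ and $t$ and drop them from the notation. Write $x=\pi^{(t)}(s)$ and $x+\Delta=\pi^{(t+1)}(s)$. Let

$$\bar D_i(a_i):=\bar Q_i(s,a_i)-V_i(s),\qquad \ell_i:=\langle\Delta_i,\bar D_i\rangle,\qquad L:=\sum_i\|\Delta_i\|_1 .$$

By Lemma 2, $\bar D_i(a_i)=D_\phi(s,a_i,x_{-i})$ and $\|\bar D_i\|_\infty\le B$. Expanding the product distribution $x+\Delta$ gives

$$g=\sum_{\emptyset\ne I\subseteq\{1,\dots,N\}}\ \sum_{a_I}\Big(\prod_{i\in I}\Delta_i(a_i)\Big)D_\phi(s,a_I,x_{-I}).$$

The singletons contribute $\sum_i\ell_i$. By Lemma 2(2), the sets of size $k$ contribute at most $kB\,L^k/k!$ in absolute value. Thus, whenever $L\le1$,

$$g\ge\sum_i\ell_i-BL(e^L-1)\ge\sum_i\ell_i-2BL^2.\tag{3}$$

The projection is invariant under adding a constant vector, so $x_i+\Delta_i=\mathcal P(x_i+\eta\bar D_i)$. Its optimality condition gives $\|\Delta_i\|^2\le\eta\ell_i$, and hence $\|\Delta_i\|\le\eta\sqrt A\,B$. Consequently

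$$L\le\eta NAB\le\tfrac14,\qquad L^2\le NA\sum_i\|\Delta_i\|^2\le\eta NA\sum_i\ell_i .$$

By (3), $g\ge\frac12\sum_i\ell_i$.

It remains to bound $\ell_i$ from below. The step $\Delta_i$ maximizes $\langle\Delta',\bar D_i\rangle-\|\Delta'\|^2/(2\eta)$ over feasible steps $\Delta'$. Compare it with $\Delta'=\lambda(\mathbf 1_{a}-x_i)$, where $a$ is a greedy action and $\lambda=\eta\alpha_i/2\le1$. Since $\langle x_i,\bar D_i\rangle=0$ and $\|\mathbf 1_a-x_i\|^2\le2$,

$$\ell_i\ge\lambda\alpha_i-\lambda^2/\eta=\eta\alpha_i^2/4.\qquad\blacksquare$$

We next separate the two kinds of states described in Remark 1. Let

$$\mathcal R_i:=\{s:\ U_i^{\pi[s\to x]}=U_i^\pi\text{ for all }\pi,x\},\qquad\mathcal R:=\bigcup_i\mathcal R_i .$$

Thus $s\in\mathcal R_i$ means that every joint change of play at $s$ moves $V_i$ and $\Phi$ by the same amount.

**Lemma 4 (Two kinds of states).**

1. *If $z\notin\mathcal R$, then $h_z^\pi$ does not depend on $\pi$.*
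2. *If $s\in\mathcal R_i$, then $D_\phi^\pi(s,\cdot)=D_{r_i}^\pi(s,\cdot)$, and this function does not depend on the policy outside $\mathcal R_i$.*

*Proof.* Fix $i$. Write $\pi\sim\pi'$ if $\pi_j(\cdot|s)=\pi'_j(\cdot|s)$ for all $j\ne i$ and all $s\notin\mathcal R_i$.

If $\pi\sim\pi'$, then $U_i^\pi=U_i^{\pi'}$. To see this, first replace $\pi_i$ by $\pi_i'$, and then change the states of $\mathcal R_i$ one at a time. If $\mathcal R_i$ is infinite, pass to the limit using Lemma 8(c).

We claim that

$$z\notin\mathcal R_i\ \text{ and }\ \pi\sim\pi'\quad\Longrightarrow\quad h_z^\pi=h_z^{\pi'}.\tag{4}$$

Since $z\notin\mathcal R_i$, Lemma 8(b) provides $\hat\pi$ and $x$ with $U_i^{\hat\pi[z\to x]}(z)\ne U_i^{\hat\pi}(z)$. For $\lambda\in[0,1]$, mix the policies player by player and state by state, setting

$$\pi_\lambda:=(1-\lambda)\pi+\lambda\hat\pi,\qquad\pi'_\lambda:=(1-\lambda)\pi'+\lambda\hat\pi .$$

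Then $\pi_\lambda\sim\pi_\lambda'$ and $\pi_\lambda[z\to x]\sim\pi'_\lambda[z\to x]$. Hence

$$U_i^{\pi_\lambda[z\to x]}-U_i^{\pi_\lambda}=U_i^{\pi'_\lambda[z\to x]}-U_i^{\pi'_\lambda}.$$

Let $c(\lambda)$ be the value of this function at $z$. Applying Lemma 8(b) to both sides gives, for every $s_0$,

$$c(\lambda)\big[h_z^{\pi_\lambda}(s_0)-h_z^{\pi'_\lambda}(s_0)\big]=0\qquad\text{for all }\lambda\in[0,1].$$

Both factors are real analytic by Lemma 8(d), and $c(1)\ne0$. The bracket therefore vanishes near $\lambda=1$, and hence on all of $[0,1]$. Taking $\lambda=0$ proves (4).

If $z\notin\mathcal R$, then (4) applies to every player, so no player's policy affects $h_z^\pi$. This proves part 1.

The equality in part 2 follows from Lemma 2(1). Now let $s\in\mathcal R_i$, and modify $\pi$ at a single state $z\notin\mathcal R_i$. By Lemma 8(b), $D_{r_i}^\pi(s,a)$ changes by a multiple of

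$$\gamma\,\mathbb P(s,a)h_z^\pi-h_z^\pi(s).$$

Since $\pi[s\to a]\sim\pi$, (4) gives $h_z^\pi=h_z^{\pi[s\to a]}$. As $s\ne z$, the displayed quantity is zero by Lemma 8(a). Repeating this for all $z\notin\mathcal R_i$ and applying Lemma 8(c) proves part 2. $\blacksquare$

**Lemma 5 (Total gain).** *Consider any sequence of policies with $g^{(t)}(s)\ge0$ for all $s,t$, and let $\Gamma(s):=\sum_{t\ge1}g^{(t)}(s)$. Then*

$$\sum_s\bar d(s)\,\Gamma(s)\le\tilde\kappa_\rho B+C_\Phi .$$

*Proof.* By Lemmas 1 and 2,

$$\Phi^{\pi^{(t+1)}}(s_0)-\Phi^{\pi^{(t)}}(s_0)=\sum_sG^{\pi^{(t+1)}}(s_0,s)\,g^{(t)}(s).\tag{5}$$

Keeping only the term $s=s_0$ and telescoping gives $\Gamma\le C_\Phi$ at every state.

*States in $\mathcal R$.* Fix $i$. Let $\hat\pi^{(t)}$ agree with $\pi^{(t)}$ on $\mathcal R_i$ and be uniform elsewhere. Consider the quantity $D_{r_i}^{\hat\pi^{(t)}}(s,\hat\pi^{(t+1)}(s))$. On $\mathcal R_i$ it equals $g^{(t)}(s)$, by Lemma 4(2). Outside $\mathcal R_i$ it is zero, because the two policies agree there. Lemma 1 therefore gives

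$$V_i^{\hat\pi^{(t+1)}}(s)-V_i^{\hat\pi^{(t)}}(s)\ge g^{(t)}(s)\qquad\text{for } s\in\mathcal R_i .$$

Telescoping gives $\Gamma(s)\le H$. Hence $\Gamma\le B$ on $\mathcal R$, and by (1) these states contribute at most $\tilde\kappa_\rho B$.

*States outside $\mathcal R$.* By Lemma 4(1), $h_s:=h_s^\pi$ does not depend on the policy. Lemma 8(a) gives $\bar d(s)\le h_s(\rho)$ and $G^\pi(\cdot,s)\ge h_s$ for all $\pi$. Averaging (5) over $s_0\sim\rho$ and telescoping, we obtain

$$\sum_{s\notin\mathcal R}\bar d(s)\Gamma(s)\le\sum_{s\notin\mathcal R}h_s(\rho)\Gamma(s)\le C_\Phi.\qquad\blacksquare$$

**Proof of Theorem 1.** Let $\pi'=(\pi_i',\pi^{(t)}_{-i})$. By Lemma 1 and Jensen's inequality,

$$V_i^{\pi'}(\rho)-V_i^{\pi^{(t)}}(\rho)\le H\sum_sd_\rho^{\pi'}(s)\,\alpha_i^{(t)}(s)\le H\Big(\sum_s\bar d(s)\,\alpha_i^{(t)}(s)^2\Big)^{1/2}.$$

Take the supremum over $\pi_i'$, square, and sum over $i$ and $t$. Lemmas 3 and 5 give

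$$\sum_{t,i}\big(\mathrm{gap}_i^{(t)}\big)^2\le\frac{8H^2}\eta\sum_s\bar d(s)\Gamma(s)\le\frac{8H^2}{\eta}(\tilde\kappa_\rho B+C_\Phi).$$

The regret bounds follow from the Cauchy–Schwarz inequality, $B\le H$ and $C_\Phi\le NH$. $\blacksquare$

**Proof of Remark 2.** For that update, $\ell_i=\eta\alpha_i^2$ and $L\le2\eta\sum_i\alpha_i\le1/8$. Hence $2BL^2\le8BN\eta^2\sum_i\alpha_i^2\le\frac12\sum_i\ell_i$. By (3), the conclusion of Lemma 3 holds, and the rest of the proof is unchanged. $\blacksquare$

## B. Proofs for Section 4.2

The games in Theorems 2 and 3 have two absorbing states, $\top$ and $\bot$, with rewards $1$ and $0$. All other states have reward $0$. Any action value in $[0,\gamma H]$ can thus be realized by a random transition to $\top$ or $\bot$.

We also use the following reduction. Suppose that, at some state, $m$ of a player's actions carry the bit $1$, the others carry the bit $0$, and only the bit affects the outcome. By symmetry, the player's policy stays uniform within each class.

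Call $F:=\bar Q(\text{bit }1)-\bar Q(\text{bit }0)$ the *force*. Changing the probability $p$ of bit $1$ by $\Delta p$ moves the policy by squared distance $(\Delta p)^2A/(m(A-m))$. Algorithm 1 therefore becomes

$$p_{t+1}=\mathrm{clip}_{[0,1]}(p_t+\beta F_t),\qquad\beta:=\eta\,m(A-m)/A,\qquad p_1=m/A.\tag{6}$$

### B.1 Proof of Theorem 2

The game contains $k$ *loop* states. In each of them, player 1 repeatedly has a small advantage, of which it could collect order $H$ copies by deviating. The loops are active one after another. *Gate* states keep them equally attractive from the root, and *timer* states supply the changing continuation values that drive the motion.

Only players 1 and 2 affect the game, and we denote their bits by $a$ and $b$. Take $m=A-1$ in (6). Every bit then starts with probability $p_1=1-1/A\ge1/2$, and $\beta\le\eta$.

Write $\nabla E(t):=E(t+1)-E(t)$. The notation $O(\cdot)$ and $o(\cdot)$ refers to $T\to\infty$, uniformly in $t$, with $A,\gamma,\eta,k$ fixed. Put $\zeta:=1+\beta H/16$ and $q:=\zeta^2$. Let $t_0$ be the least integer with $\zeta^{t_0-1}\ge2$, and let $w_\tau(t):=\min(1,q^{t-\tau})$.

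**Lemma 6 (Timers).** *For each integer $\tau\ge t_0$, there is a state, leading only to $\top$ and $\bot$, whose value at iteration $t$ is $\frac H{16}\big(1+c_\tau^2w_\tau(t)\big)$ for some $c_\tau\in[1/2,2]$.*

*Proof.* Let $c=c_\tau:=p_1/(1-\zeta^{1-\tau})\in[1/2,2]$. Give the state the action values

$$\tfrac H{16}\big(1+(c-a)(c-b)\big)\in[0,\gamma H].$$

Both players have the same probability $p_t$, and both feel the force $-\frac H{16}(c-p_t)$. By (6), $c-p_{t+1}=\min(c,\zeta(c-p_t))$. Since $c-p_1=c\zeta^{1-\tau}$, we obtain $c-p_t=c\min(1,\zeta^{t-\tau})$. The value is $\frac H{16}(1+(c-p_t)^2)$. $\blacksquare$

We include the timers $\tau=t_0,\dots,T$ in the game. A *lottery* is a distribution over the timers, $\top$ and $\bot$. Its value at iteration $t$ is the expected value of the state drawn. Define

$$\sigma:=10^{-4}H,\qquad v(t):=\frac H8+\frac\sigma T\sum_{r=1}^{t-1}w_{t_0}(r).$$

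**Lemma 7 (Prescribed values).** *Fix $\lambda\in[1,3]$. For each large $T$, let $E(1),\dots,E(T)$ be constant on $\{1,\dots,t_0+1\}$ and satisfy*

$$|E|\le7\sigma,\qquad\nabla E\ge-o(1/T),\qquad\nabla^2E=o(1/T).$$

*Then, for large $T$, some lottery has value exactly $W(t):=\lambda v(t)+E(t)$ at every iteration $t\le T$.*

*Proof.* Let $d_t:=\nabla W(t)=\lambda\sigma w_{t_0}(t)/T+\nabla E(t)$ for $t<T$, and let $d_T:=0$. For $2\le\tau\le T$, put

$$\mu_\tau:=\frac{qd_{\tau-1}-d_\tau}{q-1}.$$

Then $\mu_\tau=0$ for $\tau\le t_0$. For $\tau>t_0$, the hypotheses give $\mu_\tau\ge\lambda\sigma/T-o(1/T)>0$. The total is

$$\mu:=\sum_\tau\mu_\tau=W(T)-W(1)+\frac{d_1}{q-1}\le17\sigma+o(1)\le\frac H{128}.$$

We have $\nabla w_\tau(t)=(q-1)q^{t-\tau}$ for $t<\tau$, and $\nabla w_\tau(t)=0$ otherwise. The sum $\sum_\tau\mu_\tau\nabla w_\tau(t)$ thus telescopes to $d_t$. Since $w_\tau(T)=1$,

$$W(t)=W(T)-\mu+\sum_\tau\mu_\tau w_\tau(t).$$

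Give timer $\tau$ the probability $16\mu_\tau/(Hc_\tau^2)$. These probabilities sum to some $m_0\le64\mu/H\le1/2$. Give $\top$ the probability $(W(T)-\mu-m_0H/16)/H$. It lies in $[0,1/2]$ because $W(T)\in[H/16,H/2]$. Give the remaining mass to $\bot$. By Lemma 6, this lottery has value $W(t)$. $\blacksquare$

**Proof of Theorem 2.** We prescribe trajectories at the loops and gates, construct transitions that produce them, and then bound the mismatch coefficient and the regret.

**Profiles.** Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Fix a smooth $1$-periodic function $Y:\mathbb R\to[0,1]$ that vanishes on $[0,1/2]$ and has mean $1/4$. Define $X>0$ by

$$X(\theta)^2=\frac34+2\int_0^\theta\Big(Y-\frac14\Big).$$

The integral lies in $[-1/4,1/8]$. So $X$ is smooth and $1$-periodic, takes values in $[1/2,1]$, and satisfies $XX'=Y-1/4$. For $a,b\in\{0,1\}$, let

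$$\Theta_{ab}:=(a-X)X'+(b-Y)Y'+(a-X)(b-Y)\frac{1+Y'}X .$$

Then $\Theta_{00}=Y-XX'\equiv1/4$. Choose an absolute constant $c_*>0$ with

$$c_*^2\,\|\chi'\|_\infty\max_{a,b}\|\Theta_{ab}'\|_\infty\le10^{-4}.$$

Finally, set

$$n:=\frac T{k+2},\qquad\delta:=n^{-1/2},\qquad M:=c_*\sqrt{\beta H},\qquad\chi_j(t):=\chi(t/n-j).$$

**Loops.** For each $j\in\{2,\dots,k+1\}$ we build one loop state. Let $\theta_t:=M\sqrt n\,\chi_j(t)$. The intended bit probabilities of the two players, and the intended value, are

$$x:=(1-\chi_1)p_1+\chi_1X(\theta),\qquad y:=(1-\chi_1)p_1+\chi_1Y(\theta),\qquad v_j:=v+\sigma\chi_j .$$

Note that $x\in[1/2,1]$ and $y\in[0,1]$. The intended advantages are

$$D_{ab}:=\frac1\beta\Big[(a-x)\nabla x+(b-y)\nabla y+(a-x)(b-y)\frac{\nabla\theta+\nabla y}{x}\Big].$$

Under the probabilities $(x,y)$, they have mean zero and produce the forces $\nabla x/\beta$ and $\nabla y/\beta$. The transitions are as follows.

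- A pair $(a,b)\ne(0,0)$ leads to a lottery of value $(v_j+D_{ab})/\gamma$.
- The pair $(0,0)$ returns to the loop with probability $\gamma$. Otherwise it leads to a lottery of value $\big((1+\gamma)v_j+HD_{00}\big)/\gamma$.

If the loop has value $v_j$, then in both cases the action value is $v_j+D_{ab}$.

We must check that these lotteries exist. Call a sequence *regular* if it equals $f(\theta_t,t/n,\delta)$, where $f$ is a smooth function on $(\mathbb R/\mathbb Z)\times\mathbb R^2$ that does not depend on $T$. The arguments stay in a compact set, so regular sequences are $O(1)$.

With $u=t/n$, one iteration maps $(\theta,u)$ to

$$\Big(\theta+\delta M\int_0^1\chi'(u-j+r\delta^2)\,dr,\ \ u+\delta^2\Big).$$

By Taylor's formula, the difference $\nabla$ of a regular sequence is therefore $\delta$ times a regular sequence. The function representing the latter equals $M\chi'(u-j)\,\partial_\theta f(\theta,u,0)$ at $\delta=0$.

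The sequences $x$, $y$, $1/x$ and $\nabla\theta/\delta$ are regular. Moreover, $\chi(u-1)=1$ wherever $\chi'(u-j)\ne0$. Hence $D_{ab}/\delta$ is regular, and it is represented at $\delta=0$ by $\frac M\beta\chi'(u-j)\Theta_{ab}(\theta)$. Applying the differencing rule twice more gives

$$\nabla D_{ab}=\delta^2c_*^2H\,\chi'(u-j)^2\,\Theta_{ab}'(\theta)+O(\delta^3),\qquad\nabla^2D_{ab}=O(\delta^3).$$

We also have $\nabla\chi_j=\delta^2\chi'(u-j)+O(\delta^4)$ and $\nabla^2\chi_j=O(\delta^4)$. The choice of $c_*$ thus gives

$$\nabla(\sigma\chi_j+D_{ab})\ge-O(\delta^3).$$

Because $\Theta_{00}\equiv1/4$, we have in addition

$$\nabla D_{00}=O(\delta^3),\qquad D_{00}=\frac{\nabla\theta}{4\beta}+O(1/T).\tag{7}$$

Now $\delta^3=o(1/T)$ and $D_{ab}=O(\delta)$, and both $\chi_j$ and $D_{ab}$ vanish for $t\le n-1$. Lemma 7 therefore supplies the first three lotteries with $\lambda=1/\gamma$, and the fourth with $\lambda=(1+\gamma)/\gamma$.

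**Gates.** We place one gate state in front of loop $j$. Its intended bit probabilities and value are

$$\bar x:=p_1(1-\chi_1),\qquad\bar y:=p_1-\chi_j/2,\qquad\bar v:=v+\gamma\sigma\chi_1 .$$

Both probabilities lie in $[0,1]$, and $\bar v$ does not depend on $j$. The intended action values are

$$Q_{ab}:=\bar v+Z_{ab}+\gamma\sigma(a-\bar x)(b-\bar y),\qquad Z_{ab}:=\frac{(a-\bar x)\nabla\bar x+(b-\bar y)\nabla\bar y}{\beta}.$$

They have mean $\bar v$ and produce the forces $\nabla\bar x/\beta$ and $\nabla\bar y/\beta$. The transitions are as follows.

- The pair $(0,b)$ leads to a lottery of value $Q_{0b}/\gamma$.
- The pair $(1,b)$ leads to loop $j$ with probability $1/2$. Otherwise it leads to a lottery of value $2Q_{1b}/\gamma-v_j$.

To check that these lotteries exist, let $K_{ab}:=\chi_1+(a-\bar x)(b-p_1)$. It satisfies $|K_{ab}|\le2$, and it is an affine function of $\chi_1$ with slope $1+p_1(b-p_1)\ge0$. Since $\bar x\chi_j\equiv0$, the two required values are

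$$\frac v\gamma+\sigma K_{0b}+\frac{Z_{0b}}\gamma\qquad\text{and}\qquad\Big(\frac2\gamma-1\Big)v+2\sigma K_{1b}+\frac{2Z_{1b}}\gamma .$$

Here $Z_{ab}=O(1/T)$, while $\nabla Z_{ab}$, $\nabla^2Z_{ab}$ and $\nabla^2K_{ab}$ are $O(1/T^2)$. Both $K_{ab}$ and $Z_{ab}$ are constant for $t\le n-1$. So Lemma 7 applies again.

**The tree.** The $k$ gates are the leaves of a tree in which all leaves have depth $\lfloor H\rfloor$ and each node has at most $A$ children. Player 1's action selects the child, and every child can be selected. The distribution $\rho$ is concentrated at the root.

**The trajectory.** The timers evolve independently of the rest of the game, so all lotteries have their prescribed values. At $t=1$, all loops and gates have their intended probabilities, which equal $p_1$.

Suppose that they have their intended probabilities at some iteration $t\le T$. Then $v_j(t)$ and $\bar v(t)$ solve the Bellman equations, so they are the true values. The forces are thus the intended ones, and (6) gives the intended probabilities at iteration $t+1$. By induction, the prescription holds for all $t\le T$.

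All gates have the same value. The root therefore has value $\gamma^{\lfloor H\rfloor}\bar v(t)$, whatever the policy in the tree.

**Bounding the mismatch coefficient.** We use (1) and count three groups of states.

- There are at most $kH$ internal nodes. Each is visited at most once, so each has $\bar d\le1/H$.
- The gates, the loops and the absorbing states contribute at most $2k+2$.
- A trajectory draws from at most one of the $8k$ lotteries. So $\bar d$ of a timer is at most its total mass in those lotteries, and the timers contribute at most $8k$.

Hence $\tilde\kappa_\rho\le11k+2\le13k$.

**Bounding the regret.** Consider an iteration $t$ with $jn\le t<(j+1)n$ at which the phase of loop $j$ satisfies $\theta_t\bmod1\in[0,1/2]$. Then $y=0$ in that loop, and $\bar x=\nabla\bar x=0$ at its gate.

Let player 1 deviate by walking to gate $j$, playing bit $1$ there, and playing bit $0$ in the loop. By Lemma 1, the value of the loop rises by $D_{00}/(1-\gamma^2)$. Before the deviation, bit $1$ at the gate has averaged action value exactly $\bar v$. Since $\gamma^{\lfloor H\rfloor}\ge1/4$ and gaps are nonnegative,

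$$\mathrm{gap}_1^{(t)}\ge\gamma^{\lfloor H\rfloor}\,\frac\gamma2\,\frac{\max(D_{00},0)}{1-\gamma^2}\ge\frac H{24}D_{00}.$$

During this window, $\theta_t$ rises from $0$ to $M\sqrt n$ in steps of size $O(\delta)$. The sum of $\nabla\theta_t$ over the iterations considered is therefore $(1/2-o(1))M\sqrt n$. The $k$ windows are disjoint, so (7) gives

$$T\cdot\text{Nash-Regret}(T)\ge(1-o(1))\,\frac{kHM\sqrt n}{192\,\beta}=(1-o(1))\,\frac{c_*k}{192}\sqrt{\frac{H^3n}{\beta}}.$$

The theorem follows from $n\ge T/(3k)$ and $\beta\le\eta$. $\blacksquare$

### B.2 Proof of Theorem 3

The game has one initial state, which leads to $\top$ or $\bot$. All $N$ players use (6) with $m=\lfloor A/2\rfloor$, so $\beta\ge2\eta A/9$. With $e$ denoting Euler's number, let

$$w:=\frac e{\beta(N-1)}\le\frac{9e}{\eta NA}\le\frac H2\le\gamma H .$$

For a small $\vartheta\ge0$, let the action value be $w(1-\vartheta)$ if no player has bit $1$, $w$ if exactly one player does, and $0$ otherwise. All players share the same probability $p$. Before clipping, (6) is the map

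$$\Psi_\vartheta(p)=p-e\,p(1-p)^{N-2}+\frac{e\vartheta}{N-1}(1-p)^{N-1}.$$

First take $\vartheta=0$. The iterates of $p_1\in(0,1/2]$ decrease while they are positive. They cannot stay positive forever, because their limit would be $0$, whereas $\Psi_0(p)<0$ for small $p>0$.

No unclipped iterate is exactly zero. Indeed, each is a polynomial in $e$ with rational coefficients and constant term $p_1\ne0$, and $e$ is transcendental. So some iterate is strictly negative, and all earlier ones lie in $(0,1)$.

By continuity, this remains true for all small $\vartheta>0$. For such $\vartheta$, Algorithm 1 reaches $p=0$ in finite time. It then moves to $p'=e\vartheta/(N-1)$, and for small $\vartheta$,

$$\Psi_\vartheta(p')\le p'\big(2-e(1-p')^{N-2}\big)<0 .$$

The algorithm thus alternates between $0$ and $p'$ forever. At $p=0$ the gap is $w\vartheta$, so the lower limit of the Nash regret is at least $w\vartheta/2$. $\blacksquare$

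### B.3 The potential term cannot be dropped

Let $\eta\le1$. Take a single state, so that $\tilde\kappa_\rho=1$, and split the players into $\lfloor N/2\rfloor$ pairs. Any remaining player receives reward $0$. Define $\zeta$, $t_0$ and $c_\tau$ as in Appendix B.1, but with $H$ replaced by $1$. Then $t_0\asymp1/\eta$.

Pair $l$ shares the reward $\frac1{16}\big(1+(c_\tau-a)(c_\tau-b)\big)$, where $\tau=lt_0$ and $a,b$ are its own bits. This is an MPG whose potential is the sum of the pairs' values.

By the calculation in Lemma 6, a member of pair $l$ has gap

$$\tfrac H{16}\,c_\tau^2\,\zeta^{t-\tau}(1-\zeta^{t-\tau})\qquad\text{for } t\le\tau .$$

This is $\gtrsim H$ when $\zeta^{t-\tau}\in[1/2,3/4]$, which holds for a constant fraction of the iterations in $((l-1)t_0,lt_0]$. Hence $\text{Nash-Regret}(T)\gtrsim H$ at $T=\lfloor N/2\rfloor t_0\asymp N/\eta$.

Without the summand $C_\Phi$, inequality (2) would bound this regret by a constant times $H^{3/2}/\sqrt N$, which is false when $N\gg H$.

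## C. Auxiliary Lemmas

**Lemma 8 (Hitting functions and regularity).** *Let $f$ be a bounded reward function.*

- **(a)** *The function $h_s^\pi$ does not depend on $\pi(s)$. It satisfies $h_s^\pi(s)=1$, and $h_s^\pi(s_0)=\gamma\,\mathbb P(s_0,\pi(s_0))h_s^\pi$ for $s_0\ne s$. Moreover, $G^\pi(\cdot,s)=G^\pi(s,s)\,h_s^\pi$ and $1\le G^\pi(s,s)\le H$.*
- **(b)** *We have $V_f^{\pi[s\to x]}-V_f^\pi=c\,h_s^\pi$, where*
$$c=V_f^{\pi[s\to x]}(s)-V_f^\pi(s)=G^{\pi[s\to x]}(s,s)\,D_f^\pi(s,x).$$
- **(c)** *If $\pi^n\to\pi$ at every state, then $V_f^{\pi^n}\to V_f^\pi$ and $D_f^{\pi^n}\to D_f^\pi$ pointwise.*
- **(d)** *If $\pi_\lambda$ is the playerwise and statewise mixture of two policies, then $V_f^{\pi_\lambda}(s_0)$ and $h_s^{\pi_\lambda}(s_0)$ are real analytic in $\lambda\in[0,1]$.*

*Proof.* For (a), the path up to time $\tau_s$ does not use $\pi(s)$. The identities follow from the Markov property at time $1$ and at time $\tau_s$. The bounds hold because $G^\pi(s,s)$ is the expected discounted number of visits to $s$, including the visit at time $0$.

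For (b), only the term of state $s$ survives in Lemma 1. Now apply (a).

For (c), Lemma 1 gives

$$V_f^\pi-V_f^{\pi^n}=\sum_sG^\pi(\cdot,s)\,D_f^{\pi^n}(s,\pi(s)).$$

The advantages are uniformly bounded and $D_f^{\pi^n}(s,\pi^n(s))=0$, so $D_f^{\pi^n}(s,\pi(s))\to0$ for each $s$. Dominated convergence gives the claim for the values, and then for the advantages.

For (d), the matrix $\mathbb P^{\pi_\lambda}$ is a polynomial in $\lambda$ whose coefficients are bounded operators on $\ell^\infty(\mathcal S)$. Likewise, $f(\cdot,\pi_\lambda(\cdot))$ is a polynomial with bounded coefficients. The operator $I-\gamma\mathbb P^{\pi_\lambda}$ is invertible for $\lambda\in[0,1]$, so its inverse is analytic near each such $\lambda$ by the Neumann series. Finally, $h_s^{\pi_\lambda}(s_0)=G^{\pi_\lambda}(s_0,s)/G^{\pi_\lambda}(s,s)$, and the denominator is at least $1$. $\blacksquare$
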